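# A Sharp Threshold for Convergence Rates to Common Solutions of Bilevel Equilibrium and Inclusion Problems in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study convergence rates for common solutions of a bilevel equilibrium problem and a monotone inclusion, assuming that such a solution exists. The lower-level bifunction is pseudomonotone and of Lipschitz type. The upper-level bifunction is $\eta$-strongly monotone with a $c$-Lipschitz diagonal subgradient. Accuracy is measured by the two proximal residuals and an upper-level gap. We prove that a uniform rate exists for the dual gap if and only if $c\le2\eta$, and for the regularized gap with parameter $\tau$ if and only if $\tau\le2\eta/c^2$. In these ranges, the best iterate of a self-adaptive inertial subgradient extragradient method has error $O(N^{-1/3})$. Outside them, in infinite dimensions, we find the exact positive gap below which no randomized first-order or proximal method can give a guarantee. We also show that every such method is arbitrarily slow on some fixed instance. For the last iterate, uniform rates already fail in $\mathbb R^3$.

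**2020 Mathematics Subject Classifications:** 47J20, 90C33, 65K15, 90C60

**Key Words and Phrases:** Bilevel equilibrium problem, inclusion problem, gap function, lower bound, cyclic pseudomonotonicity

## 1. Introduction

Consider a real Hilbert space $H$, a nonempty closed convex set $C\subset H$ and bifunctions $f,g:H\times H\to\mathbb R$. The Bilevel Equilibrium Problem (BEP) asks for a point of $\Gamma$, where
$$S=\{x\in C: g(x,y)\ge0\ \ \forall y\in C\},\qquad \Gamma=\{x\in S:f(x,y)\ge0\ \ \forall y\in S\}.$$
For $B:H\to H$ and $D:H\to2^H$, the inclusion problem asks for a point of $Z=(B+D)^{-1}(0)$. We consider the common solution problem
$$\text{find } q\in\Omega=\Gamma\cap Z.\tag{1}$$

Building on the hybrid steepest descent method of Yamada [2], Yuying et al. [3] and Jolaoso et al. [4] obtained strongly convergent methods for the BEP. In 2026, Owolabi et al. [1] inserted a step of Tseng's method [5] into the algorithm of [4]. They established strong convergence to the solution of (1) for strongly monotone $f$, but gave no rate.

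For the bilevel problem alone, rates are known. Samadi and Yousefian [6] bounded the upper-level dual gap and the lower-level error for monotone Lipschitz variational inequalities. When the upper level is strongly monotone, both of their bounds are nearly $O(1/N)$, whatever its condition number. Dvurechensky et al. [7] and Boţ et al. [8] obtained rates for mixed variational inequalities and monotone inclusions in Hilbert spaces, under compactness or summability conditions.

The closest negative result is due to Zhang et al. [9]. They showed that zero-respecting methods cannot approximate the optimal value of a convex simple bilevel problem. They also showed that the one-sided criterion, which only bounds the upper-level error from above, can be met at nearly optimal rates.

Under the assumptions of [1], $\Gamma$ is a singleton, so the inclusion does not change the solution. One might therefore expect the known rates to extend to (1). We show that even the one-sided criterion can lose every rate, and we determine when this happens.

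Let $\eta$ and $c$ be the constants of the upper level, let $G_\tau$ be the regularized gap defined in Section 2, and put
$$\Delta=\frac{\tau c^2}{2}-\eta,\qquad \Delta_+=\max\{\Delta,0\}.$$
The dual gap corresponds to $\tau=1/(2\eta)$, for which $\Delta>0$ means $c>2\eta$. Our results, under Assumptions 1–3 below, are as follows.

(i) Among the first $N$ iterates of the algorithm of [1], suitably tuned and modified only when $\Delta>0$, one has residual $O(N^{-1/3})$ and gap at most $\Delta_+\|x_0-q\|^2+O(N^{-1/3})$ (Theorem 1).

(ii) If $\Delta>0$, the term $\Delta\|x_0-q\|^2$ is optimal in infinite dimensions, for all randomized first-order and proximal methods and every $N$. This holds even when the lower level is smooth convex minimization and the inclusion is one linear equation (Theorem 2).

(iii) If $\Delta>0$, every such method is arbitrarily slow on some fixed infinite-dimensional instance (Theorem 3).

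(iv) For a given upper-level variational inequality in dimension at least three, the last iterate admits a uniform rate on the smooth instances of Section 2 exactly when the operator has no cycle of length three (Theorem 4).

(v) If the redundant inclusion is dropped, smooth instances have a rate for all $\eta,c,\tau$ (Proposition 1).

## 2. Preliminaries

We write $J_r^T=(I+rT)^{-1}$, and use standard facts on resolvents and Moreau envelopes from [10].

**Definition 1.** The *residual* of $x\in H$ is
$$\operatorname{res}(x)=\Big\|x-\arg\min_{y\in C}\big\{g(x,y)+\tfrac12\|y-x\|^2\big\}\Big\|+\|x-J_1^D(x-Bx)\|.$$
The upper-level *dual gap* (see [6]) and, for $\tau>0$, the *regularized gap* (see [11, 12]) are
$$G^*(x)=\sup_{y\in S}f(y,x),\qquad G_\tau(x)=\sup_{y\in S}\Big\{-f(x,y)-\frac1{2\tau}\|x-y\|^2\Big\}.$$

Under the assumptions of Section 3, both gaps are nonnegative on $S$ and vanish there only on $\Gamma$.

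**Definition 2.** An instance of (1) is *smooth* if $C=H$, $D=0$, $B$ is firmly nonexpansive, and $g(x,y)=h(y)-h(x)$ for a convex function $h$ with $1$-Lipschitz gradient. In this case $S=\arg\min h$ and $\operatorname{res}(x)=\|x-\operatorname{prox}_hx\|+\|Bx\|$.

**Definition 3.** A *method* for smooth instances knows $f$ and $B$ completely and learns about $h$ through calls. A call consists of a point $x$, a number $r\ge0$ and a set $W$ that is either $H$ or a closed half-space. The answer is
$$z=\arg\min_{y\in W}\{rh(y)+\tfrac12\|y-x\|^2\},\qquad h(z),\qquad\nabla h(z).$$
After its $n$th call the method outputs a point $x_n$. Calls and outputs are arbitrary Borel functions of a random seed and the earlier answers.

This covers function values, gradients, proximal steps of any length, and the half-space subproblems of [1].

**Lemma 1.** *If $T$ is maximal monotone and $r,r'>0$, then $\|x-J_r^Tx\|\le\max\{1,r/r'\}\,\|x-J^T_{r'}x\|$.*

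*Proof.* Let $p=x-J^T_rx$ and $p'=x-J^T_{r'}x$. Monotonicity gives $\langle p/r-p'/r',p'-p\rangle\ge0$. Hence $(\|p\|-\|p'\|)(\|p\|/r-\|p'\|/r')\le0$. ∎

## 3. Proposed Method

We use the hypotheses of [1], with the Lipschitz condition on $f$ in the form required by [1, Lemma 4].

**Assumption 1.** For every $x$, $f(x,x)=0$, the function $f(x,\cdot)$ is convex and continuous, and $\partial_2f(x,x)=\{Fx\}$. The map $F$ is $c$-Lipschitz, and $f(x,y)+f(y,x)\le-\eta\|x-y\|^2$, where $0<\eta\le c$.

**Assumption 2.** For every $x$, $g(x,x)=0$, the function $g(x,\cdot)$ is convex and continuous, and $g(\cdot,x)$ is weakly upper semicontinuous. Moreover, $g(x,y)\le0$ for $x\in C$ and $y\in S$. For some $a>0$ and all $x,y,z\in H$,
$$g(x,z)\le g(x,y)+g(y,z)+a\|x-y\|^2+a\|y-z\|^2.\tag{2}$$

**Assumption 3.** $B$ is monotone and $L$-Lipschitz, $D$ is maximal monotone, and $\Omega\ne\emptyset$.

Smooth instances satisfy Assumption 2 for every $a>0$. Under Assumptions 1–3, $S$ is closed and convex, $F$ is $\eta$-strongly monotone, and $\Omega=\Gamma=\{q\}$, where
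$$\langle Fq,y-q\rangle\ge0\qquad\forall y\in S.\tag{3}$$
Also $G^*\le G_{1/(2\eta)}$, with equality when $f(x,y)+f(y,x)\equiv-\eta\|x-y\|^2$.

Fix $\tau>0$ and $x_0\in H$, and put
$$\tilde Fx=Fx+2\Delta_+(x-x_0),\qquad \tilde c=c+2\Delta_+.$$

**Algorithm 1.**

**Step 0:** Choose $x_1\in H$, $\gamma_1,r_1>0$, $\mu,\theta,\rho\in(0,1)$ and $0<\lambda<2\eta/\tilde c^2$. Let $\alpha_n=(n+1)^{-2/3}$ and $0\le\delta_n\le\min\{\bar\delta,1-\alpha_n\}$, where $\bar\delta<1$. Set $n=1$.

**Step 1:** Put $w_n=x_n+\theta_n(x_n-x_{n-1})$, where $\theta_n=\min\{\theta,\alpha_n^2/\|x_n-x_{n-1}\|\}$.

**Step 2:** Compute
$$s_n=\arg\min_{y\in C}\{\gamma_ng(w_n,y)+\tfrac12\|y-w_n\|^2\},\qquad t_n=\arg\min_{y\in D_n}\{\gamma_ng(s_n,y)+\tfrac12\|y-w_n\|^2\}.$$
Here $D_n=\{x:\langle w_n-\gamma_n\zeta_n-s_n,x-s_n\rangle\le0\}$, with $\zeta_n\in\partial_2g(w_n,s_n)$ such that $w_n-\gamma_n\zeta_n-s_n\in N_C(s_n)$.

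**Step 3:** Compute $v_n=J^D_{r_n}(t_n-r_nBt_n)$ and $u_n=v_n-r_n(Bv_n-Bt_n)$.

**Step 4:** Put $x_{n+1}=\delta_nw_n+(1-\delta_n)u_n-\alpha_n\lambda\tilde Fu_n$ and
$$\gamma_{n+1}=\min\Big\{\gamma_n,\frac{\mu(\|w_n-s_n\|^2+\|t_n-s_n\|^2)}{2[g(w_n,t_n)-g(w_n,s_n)-g(s_n,t_n)]}\Big\},\qquad r_{n+1}=\min\Big\{r_n,\frac{\rho\|t_n-v_n\|}{\|Bt_n-Bv_n\|}\Big\}.$$
Increase $n$ by one and return to Step 1.

In Steps 1 and 4, a quotient whose denominator is not positive is read as $+\infty$.

**Remark 1.** If $\Delta\le0$, then $\tilde F=F$ and this is Algorithm 5 of [1]. The rule for $\gamma_{n+1}$ is the one used in the proofs there; the printed formula (17) of [1] has a misprinted sign and parenthesis.

## 4. Convergence Analysis

Assumptions 1–3 hold throughout this section. The letter $M$ denotes positive constants that depend only on $a,L,c,\eta,\tau$, the parameters of the algorithm, and an upper bound for $\|x_0-q\|+\|x_1-q\|+\|Fx_0\|$.

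The threshold comes from the following variant of the three-point estimate for cocoercive operators.

**Lemma 2.** *For every $x\in H$,*
$$G_\tau(x)\le\langle Fx,x-q\rangle+\Delta\|x-q\|^2\le\langle\tilde Fx,x-q\rangle+\Delta_+\|x_0-q\|^2.$$

*Proof.* For $y\in S$, the subgradient inequality and (3) give
$$\begin{aligned}-f(x,y)&\le\langle Fx,x-y\rangle\le\langle Fx,x-q\rangle+\langle Fx-Fq,q-y\rangle\\&=\langle Fx,x-q\rangle-\langle Fx-Fq,x-q\rangle+\langle Fx-Fq,x-y\rangle\\&\le\langle Fx,x-q\rangle-\eta\|x-q\|^2+\frac{\tau c^2}2\|x-q\|^2+\frac1{2\tau}\|x-y\|^2.\end{aligned}$$
The second inequality of the lemma follows from $\|x-q\|^2\le\|x_0-q\|^2+2\langle x-x_0,x-q\rangle$. ∎

The proofs of [1, Lemmas 6–8], which do not involve $f$, give $\gamma_n\ge\min\{\gamma_1,\mu/(2a)\}$, $r_n\ge\min\{r_1,\rho/L\}$ and
$$\|u_n-q\|^2\le\|w_n-q\|^2-\Big(1-\frac{\mu\gamma_n}{\gamma_{n+1}}\Big)\big(\|w_n-s_n\|^2+\|s_n-t_n\|^2\big)-\Big(1-\frac{\rho^2r_n^2}{r_{n+1}^2}\Big)\|t_n-v_n\|^2.\tag{4}$$
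Let $E_n^2=\|w_n-s_n\|^2+\|s_n-t_n\|^2+\|t_n-v_n\|^2$.

**Lemma 3.** *For all $n$, $\ \|u_n-w_n\|+\operatorname{res}(w_n)\le ME_n$ and $E_n\le M\|w_n-q\|$.*

*Proof.* We omit the index $n$. The bound on $\|u-w\|$ follows from $\|u-v\|\le r_1L\|t-v\|$. By Lemma 1, the first term of the residual at $w$ is at most $M\|w-s\|$, and the second term at $t$ is at most $M\|t-v\|$. The second term is $(2+L)$-Lipschitz in $x$, so the first assertion follows.

Let $\bar s$ be the point obtained in place of $s$ with step size $1/(4a)$. Its optimality condition, (2) and $g(\bar s,q)\le0$ give
$$\langle w-\bar s,q-\bar s\rangle\le\frac{g(w,q)-g(w,\bar s)}{4a}\le\frac14\big(\|w-\bar s\|^2+\|\bar s-q\|^2\big).$$
Thus $\|w-\bar s\|^2\le2\|w-q\|^2$, and Lemma 1 yields $\|w-s\|\le M\|w-q\|$.

Since $s,t\in D_n$ and $t$ is the minimizer over $D_n$,
$$\gamma g(s,t)+\tfrac12\|t-s\|^2\le\langle w-s,t-s\rangle\le\gamma\langle\zeta,t-s\rangle.$$
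Let $\vartheta=\min\{1,1/(4a\gamma_1)\}$ and $z=s+\vartheta(t-s)$. By (2) and convexity,
$$\vartheta\langle\zeta,t-s\rangle\le g(w,z)-g(w,s)\le\vartheta g(s,t)+a\|w-s\|^2+a\vartheta^2\|t-s\|^2.$$
Combining the two displays gives $\|t-s\|^2\le(4a\gamma_1/\vartheta)\|w-s\|^2$. Finally, $\|v-q\|\le(1+r_1L)\|t-q\|$ because $q\in Z$. ∎

**Theorem 1.** *For every $N\ge1$, Algorithm 1 has an index $n\le N$ with*
$$\operatorname{res}(w_n)\le MN^{-1/3},\qquad G_\tau(w_n)\le\Delta_+\|x_0-q\|^2+MN^{-1/3}.$$
*In particular, if $c\le2\eta$ and $\tau=1/(2\eta)$, then $G^*(w_n)\le MN^{-1/3}$.*

*Proof.* Call $n$ *regular* if $\gamma_{n+1}\ge\sqrt\mu\,\gamma_n$ and $r_{n+1}\ge\sqrt\rho\,r_n$. The lower bounds on the step sizes show that at most $M$ indices are irregular. For regular $n$, (4) gives
$$\|u_n-q\|^2\le\|w_n-q\|^2-\kappa E_n^2,\qquad\kappa=\min\{1-\sqrt\mu,\,1-\rho\}.\tag{5}$$

The map $I-\lambda\tilde F$ is $(1-\nu)$-Lipschitz for some $\nu\in(0,1]$, and
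$$x_{n+1}=\delta_nw_n+(1-\delta_n-\alpha_n)u_n+\alpha_n(u_n-\lambda\tilde Fu_n).$$
Since $\|w_n-x_n\|\le\alpha_n^2$, a regular step satisfies
$$\|x_{n+1}-q\|\le(1-\nu\alpha_n)\|x_n-q\|+\alpha_n(1+\lambda\|\tilde Fq\|).$$
By Lemma 3, an irregular step satisfies $\|x_{n+1}-q\|\le M(\|x_n-q\|+1)$. Hence all iterates lie within distance $M$ of $q$.

Put $y_n=\delta_nw_n+(1-\delta_n)u_n$ and $p_n=\langle\tilde Fw_n,w_n-q\rangle$, so that $|p_n|\le M$. Lemma 3 gives $|\langle\tilde Fu_n,y_n-q\rangle-p_n|\le ME_n$. Expanding $\|y_n-\alpha_n\lambda\tilde Fu_n-q\|^2$ and using (5), we get for regular $n$
$$\|x_{n+1}-q\|^2\le\|x_n-q\|^2-(1-\bar\delta)\kappa E_n^2-2\lambda\alpha_np_n+M\alpha_nE_n+M\alpha_n^2.$$
By Young's inequality, with $\kappa'=(1-\bar\delta)\kappa/2$,
$$\kappa'E_n^2+2\lambda\alpha_np_n\le\|x_n-q\|^2-\|x_{n+1}-q\|^2+M\alpha_n^2.$$

For $N\ge M$, the interval $(N/2,N]$ contains at least $N/M$ consecutive regular indices. Over them, the right sides sum to at most $M$, and $\sum\alpha_n\ge N^{1/3}/M$. So one of these indices satisfies
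$$\kappa'E_n^2/\alpha_n+2\lambda p_n\le MN^{-1/3}.$$
It follows that $p_n\le MN^{-1/3}$ and $E_n^2\le M\alpha_n\le MN^{-2/3}$. Lemmas 2 and 3 give the result. Smaller $N$ are covered by enlarging $M$. ∎

Theorem 1 does not identify the good index. On smooth instances, classical Tikhonov regularization produces a designated point. Let $A=I-\operatorname{prox}_h$ and $\alpha=6\log N/(\eta N)$, where $N\ge2$ is large enough that $\alpha\le\eta/\tilde c^2$. Define
$$y_0=x_0,\qquad y_{n+1}=y_n-\tfrac13(Ay_n+By_n+\alpha\tilde Fy_n).\tag{6}$$

**Proposition 1.** *On a smooth instance the following hold.*

*(i) $\operatorname{res}(y_N)\le M\sqrt{\log N/N}$ and $G_\tau(y_N)\le\Delta_+\|x_0-q\|^2+M/N$.*

*(ii) If $B=0$ and (6) is run with $F$ in place of $\tilde F$, then the same residual bound holds and $G_\tau(y_N)\le M/N$, for all $\eta,c,\tau$.*

*Proof.* The iteration map is the average of $\operatorname{prox}_h$, $I-B$ and $I-\alpha\tilde F$. It is therefore a contraction with factor $1-\alpha\eta/6$. Since $A$ and $B$ are firmly nonexpansive, its fixed point $z$ satisfies
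$$\|Az\|^2+\|Bz\|^2+\alpha\langle\tilde Fz,z-y\rangle\le0\qquad\forall y\in S\cap Z.\tag{7}$$
Taking $y=q$ gives $\|z-q\|\le\|\tilde Fq\|/\eta$ and $\operatorname{res}(z)\le M\sqrt\alpha$. Hence $\|y_N-z\|\le M/N$, and (i) follows from (7) and Lemma 2.

All of this also holds with $F$ in place of $\tilde F$. If $B=0$, then (7) gives $\langle Fz,z-y\rangle\le0$ for every $y\in S$. So, for $x=y_N$ and $y\in S$,
$$\langle Fx,x-y\rangle-\frac{\|x-y\|^2}{2\tau}\le\frac{\tau c^2}{2}\|x-z\|^2+\|Fz\|\,\|x-z\|\le\frac MN.\qquad∎$$

## 5. Lower Bounds

In this section $H$ is separable. We hide the set $S$ behind a sequence of nested sets, in the spirit of the resisting oracles of Nemirovski and Yudin [13].

A *chain* is a sequence $K_1\supset K_2\supset\cdots$ of nonempty bounded closed convex sets. Its intersection is nonempty by weak compactness. Put $d=\operatorname{diam}K_1$ and
$$\phi(x)=\sup_{n\ge1}\Big\{\frac{\operatorname{dist}(x,K_n)}n-\frac1{n^2}\Big\},\qquad h(x)=\min_y\Big\{\phi(y)+\frac12\|x-y\|^2\Big\}.$$

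**Lemma 4.** *The function $h$ of a chain has the following properties.*

*(i) It is convex, its gradient is $1$-Lipschitz, and $S=\arg\min h=\bigcap_nK_n$.*

*(ii) If $\|x-\operatorname{prox}_hx\|\le1/(2n^2)$, then $\operatorname{dist}(x,K_n)\le(3+d)/n$.*

*(iii) If a call $(x,r,W)$ has $P_Wx\notin S$, then there is $m$ such that all chains beginning with $K_1,\dots,K_m$ give the same answer to it.*

*Proof.* (i) The function $\phi$ is convex, $1$-Lipschitz and nonnegative, and it vanishes exactly on $\bigcap_nK_n$. The function $h$ is its Moreau envelope.

(ii) Let $v=x-\operatorname{prox}_hx$ and $p=x-2v$. Then $v=\nabla h(x-v)$, so $v\in\partial\phi(p)$. Therefore
$$\frac{\operatorname{dist}(p,K_n)}n-\frac1{n^2}\le\phi(p)\le\|v\|\operatorname{dist}(p,S)\le\frac{\operatorname{dist}(p,K_n)+d}{2n^2}.$$
This gives $\operatorname{dist}(p,K_n)\le(2+d)/n$. Also $\|x-p\|\le1/n$.

(iii) Let $z$ be the returned point. If $z\in S$, then $\nabla h(z)=0$ and $z=P_Wx$. Hence $z\notin S$. Since $0\le\phi\le\frac14\operatorname{dist}^2(\cdot,S)$, we have $\partial\phi=\{0\}$ on $S$. Thus $p=\operatorname{prox}_\phi z\notin S$.

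For large $m$, the point $p$ lies in the open set
$$U_m=\{y:\phi(y)>(\operatorname{dist}(y,K_1)+d)/m\}.$$
On $U_m$ the terms with $n>m$ do not affect the supremum defining $\phi$, for any chain beginning with $K_1,\dots,K_m$. So all these chains have the same $\phi$ on $U_m$. Local minimizers of convex functions are global and $\operatorname{prox}_\phi$ is continuous, so they have the same $h$ near $z$. For the same reason they return the same answer. ∎

**Lemma 5.** *Let $K_1\supset\dots\supset K_j$ be a finite chain with $K_j=K+[0,\ell]e$, where $\ell>0$, $\|e\|=1$ and $K$ lies in a hyperplane orthogonal to $e$. Fix a method, $N\ge1$ and $\varepsilon>0$. Then there exist $t\in[0,\ell]$, an extension $K_1,\dots,K_m$ with $K_m\supset K+te$, and an event of probability at least $1-\varepsilon$, such that on this event the outputs $x_1,\dots,x_N$ are the same for all chains beginning with $K_1,\dots,K_m$.*

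*Proof.* A binary sequence $\xi$ selects nested closed dyadic intervals $I_n(\xi)\subset[0,\ell]$ of length $2^{-n}\ell$, with common point $t(\xi)$. Extend the chain by $K_{j+n}=K+I_n(\xi)e$. Say that a call *hits* if $P_Wx\in K+t(\xi)e$.

Fix the seed. By Lemma 4(iii), the answer to a call that does not hit is determined by the call and a finite initial segment of $\xi$. So it has only countably many possible values. By induction, the calls up to and including the first hit belong to a countable set that does not depend on $\xi$. Each call hits for at most two sequences $\xi$. Hence only countably many $\xi$ ever produce a hit.

If two sequences share their first $n$ digits, their functions $h$ differ uniformly by at most $2^{-n}\ell$. The answers are therefore continuous in $\xi$ and in the call, and the occurrence of a hit is jointly measurable in $\xi$ and the seed. By Fubini's theorem, applied with independent fair digits, there is a $\xi$ for which almost surely no call hits.

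Fix this $\xi$ and let $t=t(\xi)$. By Lemma 4(iii), the first $N$ answers are determined by an almost surely finite number of members of the chain. Choose $m\ge j$ exceeding this number with probability at least $1-\varepsilon$. ∎

**Theorem 2.** *Let $0<\eta\le c$ and $\tau>0$ satisfy $\Delta>0$, and let $R,\varepsilon>0$. On an infinite-dimensional space there exist a bifunction $f(x,y)=\langle Fx,y-x\rangle$ satisfying Assumption 1 with $F$ affine, a rank-one orthogonal projection $B$, and $\varepsilon_0>0$, with the following property.*

*For every method and every $N$, there is a smooth instance with these $f,B$, with $\Omega=\{q\}$ and $\|q\|\le R$, on which, with probability at least $1-\varepsilon$, every $n\le N$ satisfies*
$$\operatorname{res}(x_n)>\varepsilon_0\qquad\text{or}\qquad G_\tau(x_n)\ge\Delta R^2-\varepsilon.$$
*Moreover, $G^*=G_{1/(2\eta)}$ on these instances.*

*Proof.* Regard $H=\ell^2(\mathbb C)\times\mathbb R\times\mathbb R$ as a real Hilbert space, and let $\mathbf e_j$ be the unit vectors of $\ell^2(\mathbb C)$. Put
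$$\omega=\eta+i\sqrt{c^2-\eta^2},\quad\beta=(\tau c^2-\eta)R^2>0,\quad\vartheta=\min\{1,\tau\eta\},\quad R_1=\tau cR/\vartheta\ge R.$$
Choose $b\ge\beta$ with $\beta^2/(2\tau b^2)\le\varepsilon/2$, and define
$$F(u,s,t)=(\omega u,\ \eta s+b,\ \eta t),\qquad B(u,s,t)=(0,s,0).$$
Then $F$ is $c$-Lipschitz and $f(x,y)+f(y,x)=-\eta\|x-y\|^2$.

For $\ell\in(0,1]$, $t\in[0,\ell]$ and $j\ge1$, let
$$Q=\{(u,s,t'):\|u\|\le R_1,\ |s|\le1,\ 0\le t'\le\ell\},$$
$$S_{j,t}=\{(u,s,t)\in Q:\langle R\omega\mathbf e_j,u-R\mathbf e_j\rangle+bs\ge0\}.$$
If $S=S_{j,t}$, then $q=(R\mathbf e_j,0,t)$ satisfies (3) and $Bq=0$. Thus $\Omega=\{q\}$.

Write $k(x,y)=\langle Fx,x-y\rangle-\|x-y\|^2/(2\tau)$. For $x=(u,0,t)\in Q$ with $j$th coordinate $u_j=0$, take
$$y=\big((1-\vartheta)u+\tau R\omega\mathbf e_j,\ -\beta/b,\ t\big).$$
Its first component has norm at most $(1-\vartheta)R_1+\tau cR=R_1$, and the inequality defining $S_{j,t}$ holds with equality. So $y\in S_{j,t}$, and
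$$k(x,y)=\vartheta\eta\|u\|^2+\beta-\frac1{2\tau}\Big(\vartheta^2\|u\|^2+\tau^2c^2R^2+\frac{\beta^2}{b^2}\Big)\ge\Delta R^2-\frac\varepsilon2.$$

A point $x=(u,s,t')$ with $\operatorname{dist}(x,Q),|s|,|u_j|\le\ell$ is within $5\ell$ of a point of the form just considered. Since $k$ is Lipschitz on bounded sets, we can fix $\ell$ so small that, for all $j$ and $t$,
$$\operatorname{dist}(x,Q),\ |s|,\ |u_j|\le\ell\quad\Longrightarrow\quad\sup_{y\in S_{j,t}}k(x,y)\ge\Delta R^2-\varepsilon.\tag{8}$$
By Lemma 4(ii), there is $\varepsilon_0>0$ such that, for every chain with $K_1=Q$, the bound $\operatorname{res}(x)\le\varepsilon_0$ implies $\operatorname{dist}(x,Q)\le\ell$ and $|s|\le\ell$.

Given a method and $N$, apply Lemma 5 with $K_1=Q$, $e=(0,0,1)$ and $\varepsilon/2$. On the resulting event, the outputs do not depend on how the chain continues after $K_m$. Their coordinates $u_j$ tend to $0$ as $j\to\infty$. So for large $j$, with probability at least $1-\varepsilon$, this event occurs and all $N$ outputs have $|u_j|\le\ell$. Set $K_n=S_{j,t}$ for $n>m$. The stated alternative now follows from (8).

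Finally, $\|q\|^2\le R^2+\ell^2$. Running the construction with slightly smaller $R$ and $\varepsilon$, and with $\ell$ small, gives $\|q\|\le R$. ∎

**Remark 2.** With $x_0=x_1=0$, the constant $M$ of Theorem 1 is the same for all these instances. Hence, when $\Delta>0$, the least gap that can be guaranteed as the residual tends to zero is exactly $\Delta R^2$. For the dual gap this value is $(c^2-4\eta^2)R^2/(4\eta)$.

The next theorem rules out rates even when their constants may depend on the instance.

**Theorem 3.** *Let $0<\eta\le c$ and $\tau>0$ satisfy $\Delta>0$. On an infinite-dimensional space there exist an affine $F$, with $f(x,y)=\langle Fx,y-x\rangle$ satisfying Assumption 1, and an orthogonal projection $B$, with the following property. For every method and every positive sequence $\varphi_N\to0$, there is one smooth instance with these $f,B$ and $\Omega\ne\emptyset$ on which*
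$$\limsup_{N\to\infty}\ \frac1{\varphi_N}\min_{n\le N}\big\{\operatorname{res}(x_n)+G_\tau(x_n)_+\big\}=\infty\qquad\text{almost surely.}$$
*Again $G^*=G_{1/(2\eta)}$.*

*Proof.* Use the objects satisfying (8) with $R=1$ and $\varepsilon=\Delta/2$. Let $\Lambda=\sup_{Q\times Q}|k|$, and choose $\sigma\in(0,1)$ with $\Lambda\sigma^2/(1-\sigma^2)\le\Delta/4$. On the Hilbert sum of countably many copies of $H$, write $x=(\sigma^ix^i)_{i\ge1}$ and use the operators $x\mapsto(\sigma^iFx^i)_i$ and $x\mapsto(\sigma^iBx^i)_i$. Then
$$G_\tau(x)=\sup_{y\in S}\sum_i\sigma^{2i}k(x^i,y^i).$$

We choose $j_i$ and $t_i$ inductively, and put
$$P_i=\{x:\ x^l\in S_{j_l,t_l}\text{ for }l<i,\quad x^l\in Q\text{ for }l\ge i\}.$$
The final set will be $S=\bigcap_iP_i$. The point with blocks $q^l=(\mathbf e_{j_l},0,t_l)$ then belongs to $\Omega$.

Stage $i$ begins with a finite chain ending in $P_i$; at the first stage $K_1=P_1$. Suppose that $x\in P_i$ and that $x^i=(u,s,t')$ has $|s|,|u_{j_i}|\le\ell$. Take $y^l=x^l$ for $l<i$, and use (8) in block $i$. Whatever the choices at this and later stages,
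$$G_\tau(x)\ge\sigma^{2i}\frac\Delta2-\Lambda\sum_{l>i}\sigma^{2l}\ge\sigma^{2i}\frac\Delta4.$$
Now apply Lemma 4(ii) with $n$ larger than the present length of the chain. Since $G_\tau$ is Lipschitz on bounded sets, uniformly over $S\subset P_1$, we obtain $\varepsilon_i>0$, depending only on the chain built so far, such that for every $x$
$$|u_{j_i}|\le\ell/2\quad\Longrightarrow\quad\operatorname{res}(x)+G_\tau(x)_+\ge\varepsilon_i.$$

Choose $N_i\ge i$ with $i\varphi_{N_i}\le\varepsilon_i$. Apply Lemma 5 to the last coordinate of block $i$, with $N_i$ calls and failure probability $2^{-i-1}$. This fixes $t_i$ and extends the chain. Take $j_i$ so large that, with probability at least $1-2^{-i}$, the event of the lemma occurs and the first $N_i$ outputs have $|u_{j_i}|\le\ell/2$ in block $i$. Append $P_{i+1}$ to the chain.

On the final instance, the minimum in the theorem at $N=N_i$ is at least $i\varphi_{N_i}$ with probability at least $1-2^{-i}$. The Borel–Cantelli lemma completes the proof. ∎

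We now fix the upper level. Let $f(x,y)=\langle Fx,y-x\rangle$ satisfy Assumption 1. Let $G(x)=\sup_{y\in S}k(x,y)$ be one of the two gaps, so that
$$k(x,y)=\langle Fy,x-y\rangle\qquad\text{or}\qquad k(x,y)=\langle Fx,x-y\rangle-\frac{\|x-y\|^2}{2\tau}.$$
In both cases, for some $\kappa>0$,
$$k(x,y)\le\langle Fx,x-y\rangle-\kappa\|x-y\|^2.\tag{9}$$
A *cycle* is a triple $p_1,p_2,p_3$ such that
$$\langle Fp_1,p_2-p_1\rangle\ge0,\qquad\langle Fp_2,p_3-p_2\rangle\ge0,\qquad k(p_1,p_3)>0.$$
For the dual gap, the absence of cycles is the three-point case of cyclic pseudomonotonicity [14].

**Theorem 4.** *Let $\dim H\ge3$.*

*(i) Suppose there is no cycle. On every smooth instance with $\Omega\neq\emptyset$, scheme (6) with $F$ in place of $\tilde F$ gives $\operatorname{res}(y_N)\le M\sqrt{\log N/N}$ and $G(y_N)\le M/N$.*

*(ii) Suppose there is a cycle. Then there exist an affine firmly nonexpansive $B$, a compact set $K_1$ and $\varepsilon_0>0$ with the following property. For every method and every $N$, some smooth instance with this $B$ and $\emptyset\neq\Omega\subset K_1$ has $\operatorname{res}(x_N)+G(x_N)_+\ge\varepsilon_0$ with probability at least $1/3$.*

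*Proof.* (i) The residual bound is as in Proposition 1. By (7), $\langle Fz,q-z\rangle\ge0$. For $y\in S$ the triple $z,q,y$ is not a cycle, so (3) gives $k(z,y)\le0$. If $\|y-y_N\|\ge\|Fy_N\|/\kappa$, then $k(y_N,y)\le0$ by (9). Otherwise $k(y_N,y)\le k(z,y)+M\|y_N-z\|\le M/N$.

(ii) By (9), $p_1\ne p_2$ and $p_2\ne p_3$. Move $p_1$ slightly towards $p_2$, and then $p_2$ slightly towards $p_3$. By strong monotonicity, all three inequalities become strict.

The three points are not collinear. Indeed, $\langle Fp_2,p_2-p_1\rangle>0$, so collinearity would make $p_3-p_2$ a positive multiple of $p_2-p_1$. Then (9) would give $k(p_1,p_3)<0$.

Let $T$ be the triangle they span and $e$ a unit vector orthogonal to its sides. Put
$$Z=p_1+\mathbb R(p_2-p_1)+\mathbb Re,\qquad B=I-P_Z,\qquad T_1=[p_1,p_2],\qquad T_2=[p_2,p_3],$$
and let $G^{i,t}(x)=\max_{y\in T_i+te}k(x,y)$. Define
$$\Phi_t(x)=\|Bx\|+\max\{G^{1,t}(x),G^{2,t}(x),0\}.$$
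The function $\Phi_0$ is positive on $T$. To see this, note that $T\cap Z=T_1$. On $T_1$, the gap $G^{1,0}$ is positive except at the solution $p_1$, and $G^{2,0}(p_1)\ge k(p_1,p_3)>0$. By compactness, $\Phi_0\ge2\varepsilon_1$ on $T$ for some $\varepsilon_1>0$.

Let $K_1=T+[0,\ell]e$. For small $\ell>0$ and all $t\in[0,\ell]$, two facts hold:

- $\Phi_t\ge\varepsilon_1$ within distance $\ell$ of $K_1$, because $k$ is Lipschitz on bounded sets.
- The point $p_i+te\in Z$ solves the upper-level problem on $T_i+te$ for $i=1,2$, because the inequalities are strict.

By Lemma 4(ii), there is $\varepsilon_0\in(0,\varepsilon_1]$ such that $\operatorname{res}(x)>\varepsilon_0$ whenever $\operatorname{dist}(x,K_1)>\ell$.

Apply Lemma 5 with $\varepsilon=1/3$, and complete the chain by repeating either $T_1+te$ or $T_2+te$. Every point has $\operatorname{res}+G_+\ge\varepsilon_0$ in at least one of these two instances. With probability at least $2/3$ the method returns the same $x_N$ in both, so it fails on one of them with probability at least $1/3$. ∎

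## 6. Examples

**Example 1.** On $\mathbb R^3=\mathbb C\times\mathbb R$, let $F(u,t)=(\omega u,\eta t)$ with $\omega=\eta+i\sqrt{c^2-\eta^2}$. For $p_j=(e^{2\pi ij/3},0)$, with indices taken modulo $3$,
$$\langle Fp_j,p_{j+1}-p_j\rangle=\frac{\sqrt3}2\sqrt{c^2-\eta^2}-\frac32\eta.$$
This is positive exactly when $c>2\eta$. It reflects the known fact that a planar rotation is $3$-cyclically monotone exactly when its angle is at most $\pi/3$ (see [15]). So for every $c>2\eta$, one linear equation in $\mathbb R^3$ destroys every uniform last-iterate rate for the dual gap. For $c\le2\eta$, Proposition 1 provides such a rate on smooth instances.

**Example 2.** Let $F=I$ on $\mathbb R^3$, which selects the solution of minimum norm. Here $c=\eta=1$ and $\Delta=\tau/2-1$. Take
$$p_1=(0,b,0),\qquad p_2=(1,b,0),\qquad p_3=\big(\tau,\ b-(\tau-1)/b,\ 0\big).$$
The first two cycle inequalities hold with equality. For the regularized gap,
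$$k(p_1,p_3)=\frac\tau2-1-\frac{(\tau-1)^2}{2\tau b^2},$$
which is positive for large $b$ when $\tau>2$. Thus $G_\tau$ has a uniform last-iterate rate on smooth instances exactly when $\tau\le2$.

**Example 3.** Let $F=\nabla\psi$ with $\psi$ convex. The first two cycle inequalities imply $\psi(p_1)\le\psi(p_2)\le\psi(p_3)$, and hence $\langle Fp_3,p_1-p_3\rangle\le0$. The dual gap therefore has a rate on smooth instances for every value of $c/\eta$.

## 7. Conclusion

Over the class covered by [1], strong convergence can be supplemented by a uniform rate for the residual and the dual gap exactly when $c\le2\eta$. For the regularized gap the condition is $\tau\le2\eta/c^2$, the same bound that limits the parameter $\lambda$ in [1]. Beyond these thresholds, the exact worst-case gap in infinite dimensions is $(\tau c^2/2-\eta)\|x_0-q\|^2$, and no choice of inertia, step sizes or randomization lowers it. The thresholds and this constant are sharp. We do not claim that the exponents in Theorem 1 and Proposition 1 are optimal.
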